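\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\para}[1]{\paragraph{\S\;#1.}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\popt}{\pi^{\mathrm{opt}}}
\newcommand{\KL}[2]{H(#1\,\|\,#2)}

\title{Sinkhorn Flow Beyond the Mirror Descent Rate:\\
Unconditional Convergence and Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

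\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn algorithm, its damped variants and its continuous-time limit are instances of
\emph{mirror descent}. This viewpoint bounds the relative entropy of the free marginal by
$O(t^{-1})$, but it does not show that the couplings converge. We prove a sharper inequality, valid
for the Sinkhorn flow and for all step-sizes in $(0,1]$. It implies that the couplings converge in
relative entropy \emph{whenever the transport problem has a finite value}. For a cost in $L^p$ with
$1\le p\le2$, it gives the rate $o(t^{-p})$ for the marginal and $o(t^{1-p})$ for the coupling, and
we show that the exponent $\min\{p,2\}$ is optimal for every finite $p$. For the quadratic cost,
the $t^{-2}$ rate previously known under sub-Gaussian tails thus needs only fourth moments. The
method also gives new guarantees for noisy iterations and for Schr\"odinger bridges.
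\end{abstract}

\section{Introduction}

Entropy-regularized optimal transport (OT) is a standard way to compare and couple probability
measures in machine learning \citep{cuturi}. Its dynamic form, the \emph{Schr\"odinger bridge} (SB)
problem \citep{leonard}, underlies a family of generative models \citep{debortoli}. Both are usually
solved by the \emph{Sinkhorn} algorithm, also called \emph{Iterative Proportional Fitting} (IPF).

\citet{leger} and \citet{aubin} identified this algorithm with mirror descent. \citet{khk} then
introduced a version with arbitrary step-sizes and its continuous-time limit, the \emph{Sinkhorn
flow}, and proved that the free marginal of the flow converges at the rate $O(t^{-1})$ in relative
entropy. Such bounds need almost no assumptions, but they concern only the marginal. Convergence of
the \emph{couplings} on general spaces is an old conjecture, which \citet{ruschendorf} verified
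under regularity conditions. \citet{nutzwiesel} obtained convergence in total variation for
exponentially integrable continuous costs, and \citet{brannan} recently obtained convergence in
relative entropy for integrable costs, without a rate. On the quantitative side, \citet{ghosal}
reached $O(t^{-1})$ for the coupling and $O(t^{-2})$ for the marginal under exponential moment
conditions. These four works treat step-size $1$.

Here, we supplement the mirror descent analysis with a second Lyapunov function: the squared $L^2$
norm of the amount by which the two potentials \emph{fall short} of an arbitrary reference pair. It
behaves like the squared distance along a Euclidean gradient flow, and it requires no a priori
bounds on the potentials.

Our contributions are as follows:
\begin{itemize}
\item We prove one inequality for the coupling and the marginal that holds for the flow and for all
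step-sizes in $(0,1]$ (Theorem~\ref{thm:main}). We assume only that the problem has a finite value,
and we show that the flow exists in this generality.
\item We deduce that the couplings always converge in relative entropy and total variation
(Corollary~\ref{cor:conv}). For step-size $1$, this proves the two-marginal IPF conjecture without
regularity or integrability conditions.
\item We obtain explicit rates from polynomial moments of the cost (Theorem~\ref{thm:rates}) and
prove that their exponent is optimal (Theorem~\ref{thm:sharp}).
\item For noisy iterations, we prove almost sure convergence without a compactness assumption. For
square-integrable costs, we improve the $O(n^{-1/2})$ rate of \citet{khk} to $O(n^{-2/3})$
(Theorem~\ref{thm:noise}).
\end{itemize}

\section{Background on Sinkhorn Flows}

This section fixes the setting and recalls the dynamics. We write $\mu(f)=\int f\,\dd\mu$,
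$z_\pm=\max\{\pm z,0\}$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The relative entropy is $H$, and
$\pi_\X,\pi_\Y$ are the marginals of $\pi$.

\para{Entropic optimal transport}
Let $\mu,\nu$ be probability measures on Polish spaces $\X,\Y$, and let $\Gamma(\mu,\nu)$ be the set
of their couplings. The dynamics start from a probability measure $\pi^0$ on $\X\times\Y$. The
following is assumed throughout.

\begin{assumption}\label{asm}
We have $\pi^0_\X=\mu$, $\pi^0_\Y\ll\nu$, and $\KL{\pi}{\pi^0}<\infty$ for some
$\pi\in\Gamma(\mu,\nu)$.
\end{assumption}

Then $\KL{\cdot}{\pi^0}$ has a unique minimizer $\popt$ in $\Gamma(\mu,\nu)$ \citep{csiszar}. The
main example is
\begin{equation}\label{eq:ot}\tag{OT$_\eps$}
\mathrm{OT}_\eps(\mu,\nu)=\min_{\pi\in\Gamma(\mu,\nu)}\ \pi(c)+\eps\KL{\pi}{\mu\otimes\nu},
\end{equation}
with a measurable cost $c:\X\times\Y\to[0,\infty]$ and the \emph{standard initialization}
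\[
\dd\pi^0=Z(x)^{-1}e^{-c(x,y)/\eps}\,\dd(\mu\otimes\nu),\qquad
Z(x)=\nu\big(e^{-c(x,\cdot)/\eps}\big)\le1.
\]
If \eqref{eq:ot} is finite, its objective equals $\eps\KL{\pi}{\pi^0}+\eps\mu(-\log Z)$. Hence
Assumption~\ref{asm} holds and $\popt$ solves \eqref{eq:ot}.

More generally, let $R$ be any probability measure with
$\inf_{\Gamma(\mu,\nu)}\KL{\cdot}{R}<\infty$. One classical Sinkhorn iteration replaces the
$\Y$-marginal of $R$ by $\nu$, and then the $\X$-marginal by $\mu$. By the chain rule, each
replacement changes the objective on $\Gamma(\mu,\nu)$ by a finite constant. The result $\pi^0$
therefore satisfies Assumption~\ref{asm} and has the same minimizer as $R$.

\para{Potentials and error measures}
For a function $g$ on $\Y$, let $f[g](x)=-\log\ex_{\pi^0}[e^g\mid x]$. We call $g$
\emph{admissible} if $g\in L^1(\nu)$ and $f[g]\in L^1(\mu)$. An admissible $g$ determines
\[
f=f[g],\qquad \pi=e^{f\oplus g}\pi^0,\qquad h=\log\frac{\dd\pi_\Y}{\dd\nu},
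\]
and $\pi_\X=\mu$. Any index on $g$ carries over to $f$, $\pi$ and $h$. We measure errors by
\[
E(\pi)=\KL{\popt}{\pi},\qquad F(\pi)=\KL{\pi_\Y}{\nu},\qquad G(\pi)=\KL{\nu}{\pi_\Y},
\]
and set $E_0=E(\pi^0)$. The \emph{dual gap} of a pair $(u,v)\in L^1(\mu)\times L^1(\nu)$ is
\[
\Delta(u,v)=E_0-\mu(u)-\nu(v)+\pi^0(e^{u\oplus v})-1\in[0,\infty].
\]
It vanishes if $\popt=e^{u\oplus v}\pi^0$. Such a pair need not exist, but the infimum of $\Delta$
over bounded pairs is always zero (Lemma~\ref{lem:dual}).

\para{The iterates and the flow}
The $\gamma$-Sinkhorn iterates of \citet[Lemma~2]{khk} are
\begin{equation}\label{eq:iter}\tag{Sink$_\gamma$}
g_0=0,\qquad g_{n+1}=g_n-\gamma_nh_n,\qquad\gamma_n\in(0,1].
\end{equation}
They stay admissible (Lemma~\ref{lem:step}), and $\gamma_n\equiv1$ is the classical algorithm. We
use the equations of the flow \citep[Proposition~1 and Definition~2]{khk} in integrated form.

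\begin{definition}\label{def:flow}
A \emph{Sinkhorn flow} is a jointly measurable family $(g^t)_{t\ge0}$ of admissible functions such
that, for all $t\ge0$, we have $\int_0^t(\nu+\pi^s_\Y)(|h^s|)\,\dd s<\infty$ and
\begin{equation}\label{eq:flow}
g^t=-\int_0^th^s\,\dd s,\qquad f^t(x)=\int_0^t\ex_{\pi^s}[h^s\mid x]\,\dd s.
\end{equation}
\end{definition}

A \emph{trajectory} is either a Sinkhorn flow or a sequence \eqref{eq:iter} with
$\sum\gamma_n=\infty$. In the second case, $t$ ranges over the times $t_n=\sum_{j<n}\gamma_j$ and
$\pi^{t_n}=\pi_n$. We abbreviate $E_t=E(\pi^t)$, and likewise $F_t$ and $G_t$. In this notation, the
rate of \citet[Theorem~3.2]{khk} for the flow is
\begin{equation}\label{eq:old}
F_t\le E_0/t.
\end{equation}

\section{Convergence of Sinkhorn Flows and Iterates}\label{sec:main}

We state the main inequality in Section~\ref{sec:ineq}, derive sharp rates from it in
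Section~\ref{sec:rates}, and treat noise in Section~\ref{sec:noise}. The proofs are collected in
Appendix~\ref{app:proofs}.

\subsection{The Main Inequality}\label{sec:ineq}

We first record that Definition~\ref{def:flow} imposes no hidden condition on the data.

\begin{proposition}\label{prop:exist}
Under Assumption~\ref{asm}, a Sinkhorn flow exists.
\end{proposition}

Our estimates hold for every flow, so uniqueness is not needed. They involve the one-sided Huber
function
\[
\psi_t(z)=\int_0^{z_+}\min\{s,t\}\,\dd s\ \le\ \tfrac12z_+^2.
\]

\begin{thm}\label{thm:main}
For every trajectory, every $t>0$ and every $(u,v)\in L^1(\mu)\times L^1(\nu)$,
\begin{equation}\label{eq:main}
\KL{\popt}{\pi^t}+\frac t2\,\KL{\pi^t_\Y}{\nu}\ \le\
\frac{E_0+t\,\Delta(u,v)+\mu(\psi_t(u))+\nu(\psi_t(v))}{1+t}.
\end{equation}
\end{thm}

The choice $u=v=0$ gives \eqref{eq:old} up to a factor of $2$. Choosing a bounded pair with a small
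dual gap makes the right-hand side as small as we like for large $t$.

\begin{corollary}[Unconditional convergence]\label{cor:conv}
Every trajectory satisfies $\KL{\popt}{\pi^t}\to0$ and $F_t=o(t^{-1})$. In particular,
$\pi^t\to\popt$ in total variation.
\end{corollary}

The closest earlier result is \citet[Theorem~1.4]{brannan}. It covers step-size $1$ and costs in
$L^1(\mu\otimes\nu)$ with an integrable separable lower bound, and it also gives convergence of the
potentials. In Corollary~\ref{cor:conv} the cost may be non-integrable or take the value $+\infty$,
the measure $\pi^0$ may be singular with respect to $\mu\otimes\nu$, and optimal potentials need not
exist.

\para{A one-sided Lyapunov function}
The proof of Theorem~\ref{thm:main} follows the evolution of
\begin{equation}\label{eq:V}
V=\tfrac12\,\mu\big((u-f)_+^2\big)+\tfrac12\,\nu\big((v-g)_+^2\big).
\end{equation}
The velocity of $v-g$ is $h$, whereas the $L^2(\nu)$ gradient of the dual gap is $e^h-1$. The two
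are related by $h\le e^h-1$, which survives multiplication by a nonnegative function. This is why we
keep only positive parts. The information lost for one potential is recovered from the other through
\begin{equation}\label{eq:submod}
e^{b_+-a_-}+e^{a_+-b_-}\le1+e^{a+b}\qquad(a,b\in\mathbb R).
\end{equation}
Along the flow, the outcome is $\frac{\dd}{\dd t}(V_t+E_t)\le\Delta(u,v)-E_t-F_t$.

\begin{remark*}
This estimate is modeled on the evolution variational inequality for gradient flows \citep{ags}.
Testing against positive parts is classical for order-preserving evolutions \citep{benilan}.
Inequality \eqref{eq:submod} expresses the submodularity of the dual objective, which
\citet{legersylvestre} used to prove comparison principles. The passage from the coupling error to a
marginal error one order smaller follows \citet[Proposition~4.3]{ghosal}. To our knowledge, the use
of \eqref{eq:V} for Sinkhorn dynamics is new.
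\end{remark*}

\subsection{Sharp Rates under Moment Conditions}\label{sec:rates}

Only the positive parts of $u$ and $v$ are penalized in \eqref{eq:main}. Upper bounds on optimal
potentials follow from Jensen's inequality, so the theorem applies directly to unbounded costs.

\begin{thm}\label{thm:rates}
Let $1\le p\le2$. Suppose that $\popt=e^{u\oplus v}\pi^0$ for an integrable pair $(u,v)$ with
$M_p=\mu(u_+^p)+\nu(v_+^p)<\infty$. Then every trajectory satisfies
\begin{equation}\label{eq:rates}
E_t+\frac t2F_t\le\frac{E_0}t+\frac{M_p}{p\,t^{p-1}},\qquad E_t=o(t^{1-p}),\qquad F_t=o(t^{-p}).
\end{equation}
The hypothesis holds for \eqref{eq:ot} with the standard initialization whenever
$0\le c\in L^p(\mu\otimes\nu)$. In that case $E_0\le\|c\|_1/\eps$ and $M_p\le2\|c\|_p^p/\eps^p$, so
\[
\KL{\pi^t_\Y}{\nu}\le\frac{2\|c\|_1}{\eps t^2}+\frac4p\Big(\frac{\|c\|_p}{\eps t}\Big)^p .
\]
\end{thm}

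For $c(x,y)=|x-y|^q$, \citet{ghosal} prove $E_t=O(t^{-1})$ and $F_t=O(t^{-2})$ for the classical
algorithm when $e^{\lambda|x|^q}$ is integrable under both marginals for some $\lambda>0$.
Theorem~\ref{thm:rates} gives these rates from moments of order $2q$, and gives a polynomial rate
for the coupling from any moment of order above $q$. Their work also bounds $\KL{\pi^t}{\popt}$,
which we do not consider.

The next result shows that the exponent in the bound on $F_t$ cannot be raised, and that moments
beyond $p=2$ do not raise it either.

\begin{thm}\label{thm:sharp}
There are instances of \eqref{eq:ot} on $\X=\Y=\{0,1,2,\dots\}$, with $\eps=1$, for which every
trajectory from the standard initialization behaves as follows.
\begin{enumerate}
\item[(a)] For each $p\in[1,2]$, there is an instance with $c\in L^p(\mu\otimes\nu)$ and
$\liminf_{t\to\infty}t^p(\log t)^2F_t>0$.
\item[(b)] There is an instance with $c\in L^p(\mu\otimes\nu)$ for all $p<\infty$ and
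$F_t\ge t^{-2-o(1)}$.
\end{enumerate}
\end{thm}

\begin{remark*}
Additional structure gives bounds that ours do not imply. Convergence is exponential for bounded
costs or under suitable log-concavity assumptions \citep{chizat,chiarini}, and for the flow under a
logarithmic Sobolev inequality \citep{slotine}. On finite spaces, \citet{wang} proves
$E_t=O(t^{-1})$ for the classical algorithm even when optimal potentials do not exist.
\end{remark*}

\subsection{Convergence under Noise and Bias}\label{sec:noise}

Consider the perturbed iteration
\begin{equation}\label{eq:noisy}
g_0=0,\qquad g_{n+1}=g_n-\gamma_n(h_n+\xi_n),
\end{equation}
with deterministic $\gamma_n\in(0,1]$. Here $(\mathcal F_n)$ is a filtration, and $\xi_n$ is a
random function on $\Y$ that is $\mathcal F_{n+1}\otimes\mathcal B(\Y)$-measurable. Writing
$\ex_n=\ex[\,\cdot\mid\mathcal F_n]$, we assume that for constants $\sigma$ and $\beta_n$,
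\[
\ex_n\|\xi_n\|_\infty^2\le\sigma^2,\qquad\|\ex_n\xi_n\|_\infty\le\beta_n.
\]

\begin{thm}\label{thm:noise}
The iterates \eqref{eq:noisy} have the following properties.
\begin{enumerate}
\item[(a)] If $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ and $\sum\gamma_n\beta_n^2<\infty$,
then $\KL{\popt}{\pi_n}\to0$ almost surely.
\item[(b)] Suppose that the noise is unbiased and that the hypothesis of Theorem~\ref{thm:rates}
holds with $p=2$. Run $2n$ steps of size $n^{-2/3}$ and let
$\bar\pi=\frac1n\sum_{j=n}^{2n-1}\pi_j$. Then $\ex\,\KL{\nu}{\bar\pi_\Y}=O(n^{-2/3})$. If the $h_j$
are bounded above by a fixed constant, then also $\ex\,\KL{\bar\pi_\Y}{\nu}=O(n^{-2/3})$.
\end{enumerate}
\end{thm}

The almost sure result of \citet[Theorem~3.4]{khk} allows any vanishing bias, but it assumes that
the potentials are precompact in $L^\infty$ and that $h$ is a bounded Lipschitz function of $\pi$
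near the iterates. Part (a) replaces these hypotheses on the trajectory by a summability condition
on the bias. For example, $\beta_n=O(1/\log n)$ suffices when $\gamma_n=1/(n+1)$.

Their Theorem~3.3 gives the rate $O(n^{-1/2})$ for an averaged iterate when the noise is unbiased
and $\ex_n\|h_n+\xi_n\|_\infty^2$ is bounded. That hypothesis forces $h_n$ to be bounded, so part
(b) improves their rate whenever $c\in L^2(\mu\otimes\nu)$.

\section{Extension to Schr\"odinger Bridges}\label{sec:sb}

Because our bounds control the whole coupling, they lift to path space. Let $\mathsf P^0$ be a
probability measure on $C([0,T];\mathbb R^d)$ whose endpoint law $\pi^0$ satisfies
Assumption~\ref{asm}. The bridge $\mathsf P^{\mathrm{opt}}$ minimizes $\KL{\cdot}{\mathsf P^0}$
subject to $X_0\sim\mu$ and $X_T\sim\nu$. The $\gamma$-IPF scheme of \citet{khk} and its
continuous-time limit are given by
\[
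\dd\mathsf P^t=e^{f^t(X_0)+g^t(X_T)}\,\dd\mathsf P^0,
\]
where $(f^t,g^t)$ are the potentials of a trajectory.

\begin{corollary}\label{cor:sb}
We have $\KL{\mathsf P^{\mathrm{opt}}}{\mathsf P^t}=E_t\to0$. Under the hypothesis of
Theorem~\ref{thm:rates}, this quantity is $o(t^{1-p})$.
\end{corollary}

\section{Conclusions and future work}

A one-sided quadratic Lyapunov function shows that the Sinkhorn flow and its discretizations
converge whenever the problem has a finite value. It also determines the best polynomial exponent
for the marginal error under each moment condition on the cost. We leave open the uniqueness of the
flow in this generality and the optimal rate under noise. Problems with three or more marginals will
need a substitute for \eqref{eq:submod}.

\appendix
\numberwithin{equation}{section}

\section{Background}

The two lemmas below are standard. We prove them because we need them under Assumption~\ref{asm}
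alone.

\begin{lemma}\label{lem:adm}
If $g\in L^1(\nu)$ and $f[g]_-\in L^1(\mu)$, then $g$ is admissible. For admissible $g$, the
measures $\pi_\Y$ and $\nu$ are equivalent, $h\in L^1(\nu)$, and
\begin{equation}\label{eq:E}
E(\pi)=E_0-\mu(f)-\nu(g)=\Delta(f,g).
\end{equation}
\end{lemma}
\begin{proof}
The probability measure $\pi=e^{f\oplus g}\pi^0$ is equivalent to $\pi^0$. The function
\[
\log\frac{\dd\popt}{\dd\pi}=\log\frac{\dd\popt}{\dd\pi^0}-f\oplus g
\]
has a $\popt$-integrable negative part, since $z\log z$ is bounded below. Hence $f_+\in L^1(\mu)$,
and integration gives \eqref{eq:E}. We have $\pi_\Y\ll\nu$ by Assumption~\ref{asm}, and
$G(\pi)\le E(\pi)<\infty$ by data processing. The remaining claims follow.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
The infimum of $\Delta(u,v)$ over bounded $u,v$ is zero.
\end{lemma}
\begin{proof}
On $L^1(\mu)\times L^1(\nu)$, define the proper convex function
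\[
\Lambda(r,s)=\inf\{\KL{\pi}{\pi^0}:\pi\text{ a probability measure},\ \pi_\X=r\mu,\ \pi_\Y=s\nu\}.
\]
The sublevel sets of $\KL{\cdot}{\pi^0}$ are convex, closed and uniformly integrable in
$L^1(\pi^0)$, hence weakly compact. The sublevel sets of $\Lambda$ are their images under the
bounded linear map to the marginal densities, so $\Lambda$ is lower semicontinuous. By the Gibbs
variational principle, its conjugate at a bounded pair is $\log\pi^0(e^{u\oplus v})$. The
Fenchel--Moreau theorem gives
\[
E_0=\Lambda(1,1)=\sup_{u,v\text{ bounded}}\big\{\mu(u)+\nu(v)-\log\pi^0(e^{u\oplus v})\big\}.
\]
The expression in braces is at least $E_0-\Delta(u,v)$. It is unchanged by adding a constant to $u$,
and it equals $E_0-\Delta(u,v)$ once $\pi^0(e^{u\oplus v})=1$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

Unless stated otherwise, $(u,v)$ is a fixed integrable pair with $\Delta=\Delta(u,v)<\infty$ and
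\[
V_0=\tfrac12\mu(u_+^2)+\tfrac12\nu(v_+^2)<\infty.
\]
For admissible $g$, we define $V$ by \eqref{eq:V} and put
\[
a=u-f,\qquad b=v-g,\qquad k(x)=\log\ex_\pi[e^{-h}\mid x].
\]
Thus $\pi$ has marginals $(\mu,e^h\nu)$, and the probability measure $e^{-h}\pi$ has marginals
$(e^k\mu,\nu)$. In particular, $\mu(e^k)=\nu(e^h)=1$ and $G(\pi)=-\nu(h)$.

\subsection{Results about the $\gamma$-Sinkhorn Iterates}

\begin{lemma}[Key estimate]\label{lem:key}
For admissible $g$, we have $a_+e^k\in L^1(\mu)$, $b_+e^h\in L^1(\nu)$, and
\[
\mu\big(a_+(e^k-1)\big)+\nu\big(b_+(e^h-1)\big)\le\Delta-E(\pi)+G(\pi).
\]
\end{lemma}
\begin{proof}
Inequality \eqref{eq:submod} is an equality when $a$ and $b$ have opposite signs. Otherwise it reads
$(e^a-1)(e^b-1)\ge0$, which is true. Next, $1+z\le e^z$ gives
\[
b_+-a_-\le e^{b_+-a_-}-1,\qquad e^{-h}(a_+-b_-)\le e^{a_+-b_-}-e^{-h}(1+h).
\]
Adding these and using \eqref{eq:submod}, we obtain the pointwise bound
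\[
(b_+-a_-)+e^{-h}(a_+-b_-)\le e^{a\oplus b}-e^{-h}(1+h).
\]
The right-hand side is $\pi$-integrable, as are $a_-$ and $e^{-h}b_-$. So the two remaining
nonnegative terms are integrable too, and
\[
\nu(b_+e^h)-\mu(a_-)+\mu(a_+e^k)-\nu(b_-)\le\pi^0(e^{u\oplus v})-1+G(\pi).
\]
Subtract $\mu(a)+\nu(b)$ from both sides. This gives the claim, since by \eqref{eq:E},
\[
\Delta-E(\pi)=\pi^0(e^{u\oplus v})-1-\mu(a)-\nu(b).\qedhere
\]
\end{proof}

The first two estimates of the next lemma are the usual mirror descent inequalities
\citep{leger,aubin}.

\begin{lemma}[One step]\label{lem:step}
Let $g$ be admissible and $\gamma\in(0,1]$. Then $\tilde g=g-\gamma h$ is admissible, and
\begin{align}
F(\tilde\pi)&\le F(\pi),\label{eq:stepF}\\
E(\tilde\pi)&\le E(\pi)-\gamma G(\pi)-\gamma F(\tilde\pi),\label{eq:stepE}\\
\tilde V&\le V+\gamma\big(\Delta-E(\tilde\pi)+G(\pi)\big).\label{eq:stepV}
\end{align}
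\end{lemma}
\begin{proof}
We have $\tilde f=f-\gamma\ell$ with $\ell=\gamma^{-1}\log\ex_\pi[e^{-\gamma h}\mid x]$. Jensen's
inequality gives $\ell\le k\le e^k$. By Lemma~\ref{lem:adm}, $\tilde g$ is therefore admissible.
Hence $\ell,k\in L^1(\mu)$, and
\begin{equation}\label{eq:drop}
E(\pi)-E(\tilde\pi)=\gamma\big(G(\pi)-\mu(\ell)\big).
\end{equation}

Both \eqref{eq:stepF} and \eqref{eq:stepE} follow once we show
$F(\tilde\pi)\le-\mu(\ell)\le F(\pi)$. The second inequality is trivial if $F(\pi)=\infty$, and
otherwise follows from Jensen's bound $\ell\ge-\ex_\pi[h\mid x]$. For the first, let
$A=\gamma(\ell\oplus h)+\tilde h-h$ and $B=h-\tilde h$. Since
$\tilde\pi=e^{-\gamma(\ell\oplus h)}\pi$, we have $\tilde\pi(e^A)=\nu(e^{\tilde h})=1$ and
$\tilde\pi(e^B)=\nu(e^h)=1$. It remains to integrate
\[
\gamma(\ell\oplus\tilde h)=A+(1-\gamma)B\le(e^A-1)+(1-\gamma)(e^B-1)
\]
against $\tilde\pi$.

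For \eqref{eq:stepV}, we use that for all real $\alpha$ and $z$,
\begin{equation}\label{eq:scalar}
\tfrac12(\alpha+\gamma z)_+^2\le\tfrac12\alpha_+^2+\gamma\alpha_+(e^z-1)+\gamma^2(e^z-1-z).
\end{equation}
To see this, put $m=z$ if $z\ge0$ and $m=e^z-1$ if $z<0$. Then $z\le m\le e^z-1$ and
$m^2/2\le e^z-1-z$. For $z<0$, the last inequality is $m^2/2\le m-\log(1+m)$ on $(-1,0)$. Now expand
the square in $(\alpha+\gamma z)_+^2\le(\alpha_++\gamma m)^2$.

Since $\tilde a\le a+\gamma k$ and $\tilde b=b+\gamma h$, inequality \eqref{eq:scalar} and
Lemma~\ref{lem:key} give
\[
\tilde V\le V+\gamma\big(\Delta-E(\pi)+G(\pi)\big)+\gamma^2\big(G(\pi)-\mu(k)\big).
\]
By $\ell\le k$ and \eqref{eq:drop}, the last term is at most $\gamma(E(\pi)-E(\tilde\pi))$.
\end{proof}

\subsection{Results about the Sinkhorn Flow}

The next lemma is the continuous-time form of Lemma~\ref{lem:step}. The monotonicity of $F$ is due
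to \citet{khk}; we give a proof that does not differentiate $F$.

\begin{lemma}\label{lem:flow}
Along a Sinkhorn flow, for every $t>0$, we have $F_s\ge F_t$ for almost every $s<t$, and
\[
E_t=E_0-\int_0^t(F_s+G_s)\,\dd s,\qquad V_t\le V_0+\int_0^t(\Delta-E_s+G_s)\,\dd s.
\]
\end{lemma}
\begin{proof}
The formula for $E_t$ follows from \eqref{eq:E}, \eqref{eq:flow} and Fubini's theorem.

For almost every $x$ and $y$, the functions $s\mapsto a^s(x)$ and $s\mapsto b^s(y)$ are locally
absolutely continuous, with
\[
\partial_sa^s=-\ex_{\pi^s}[h^s\mid x]\le e^{k^s}-1,\qquad\partial_sb^s=h^s\le e^{h^s}-1.
\]
Therefore $\frac12(a^t_+)^2\le\frac12u_+^2+\int_0^ta^s_+(e^{k^s}-1)\,\dd s$, and similarly for $b$.
The integrands are bounded below by $-a^s_+$ and $-b^s_+$, which are integrable in time and space.
We may thus integrate in space, exchange the integrals and apply Lemma~\ref{lem:key}. This proves
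the bound on $V_t$.

Let $s<t$ with $F_s<\infty$. Using $h^\tau\le h^s+e^{h^\tau-h^s}-1$ and
$\pi^s_\Y(e^{h^\tau-h^s})=1$, we get
\[
0\le\KL{\pi^s}{\pi^t}=\pi^s_\Y\Big(\int_s^th^\tau\,\dd\tau\Big)-\int_s^tF_\tau\,\dd\tau
\le(t-s)F_s-\int_s^tF_\tau\,\dd\tau.
\]
So the average $\bar F(s)=(t-s)^{-1}\int_s^tF_\tau\,\dd\tau$ is at most $F_s$. It is locally
absolutely continuous on $[0,t)$, with derivative $(\bar F(s)-F_s)/(t-s)\le0$ almost everywhere.
Hence
\[
F_s\ge\bar F(s)\ge\lim_{\tau\uparrow t}\bar F(\tau)\ge\liminf_{\tau\uparrow t}F_\tau\ge F_t.
\]
The last step uses the lower semicontinuity of relative entropy: by \eqref{eq:flow} and Scheff\'e's
lemma, $\pi^\tau\to\pi^t$ in total variation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
We use monotone iteration, in the spirit of \citet{fortet}. For admissible $g$, let
\[
S(g)=g-h=-h^0-\log\ex_{\pi^0}[e^{f[g]}\mid y]\in L^1(\nu).
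\]
The map $S$ preserves order and commutes with the addition of constants. A measurable function lying
between two admissible functions is admissible. On such an order interval, $S$ preserves almost
everywhere convergence, by dominated convergence applied twice. We fix regular conditional
distributions of $\pi^0$, so the exceptional null sets below do not depend on time.

\emph{Step 1: barriers.} We construct admissible $\underline g\le0\le\overline g$ with
$S(\overline g)\le\overline g+1$ and $S(\underline g)\ge\underline g-1$. Let $v_0=0$ and
$v_{j+1}=\max\{S(v_j)-1,0\}$, and set
\[
\Psi(u,v)=\Delta(u,v)+\lambda\nu(|v|),\qquad\lambda=1-e^{-1}.
\]
Suppose that $v_j$ is admissible. For $v\ge0$, the quantity $\Psi(f[v_j],v)$ equals
$\nu(e^{v-S(v_j)}-e^{-1}v)$ up to a constant, and $v_{j+1}$ minimizes this integrand pointwise. Thus
$\Psi(f[v_j],v_{j+1})\le\Psi(f[v_j],v_j)$. In particular, $\mu(e^{f[v_j]-f[v_{j+1}]})<\infty$, so
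$v_{j+1}$ is admissible by Lemma~\ref{lem:adm}. Moreover, $f[v_{j+1}]$ minimizes
$\Psi(\cdot,v_{j+1})$. By induction, $\Psi(f[v_j],v_j)\le\Psi(0,0)=E_0$, that is,
\[
0\le E_0-\mu(f[v_j])-\nu(v_j)\le E_0-\lambda\nu(|v_j|).
\]
The sequences $v_j$ and $f[v_j]$ are monotone, and this display bounds their integrals. Hence
$\overline g=\lim v_j$ is admissible and satisfies $\overline g=\max\{S(\overline g)-1,0\}$. The
same argument with $v\le0$, $\lambda=e-1$ and $v_{j+1}=\min\{S(v_j)+1,0\}$ gives $\underline g$.

\emph{Step 2: the equation for $g$.} Consider jointly measurable curves with
$\underline g-t\le g^t\le\overline g+t$, and the order-preserving map
\[
(\mathcal Tg)^t=\int_0^te^{s-t}S(g^s)\,\dd s.
\]
It preserves these bounds, because
$\int_0^te^{s-t}(\overline g+1+s)\,\dd s=(1-e^{-t})\overline g+t$, and likewise from below. Its
iterates starting at $\underline g-t$ increase to a limit $g$, which is a fixed point by dominated
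convergence. Thus $g^0=0$ and $\partial_tg^t=S(g^t)-g^t=-h^t$. Also
$|h^t|\le\overline g-\underline g+2t+1$, so $\nu(|h^t|)$ is locally bounded.

\emph{Step 3: the equation for $f$.} For $t\le T$, we have
$e^{g^t}h^t_-\le e^{S(g^t)}\le e^{\overline g+1+T}$. Since $\int_0^Te^{g^t}h^t\,\dd t=1-e^{g^T}$,
\[
\int_0^Te^{g^t}|h^t|\,\dd t\le1+2Te^{\overline g+1+T}.
\]
The right-hand side is $\pi^0(\cdot\mid x)$-integrable for almost every $x$. By Fubini's theorem,
$t\mapsto\ex_{\pi^0}[e^{g^t}\mid x]$ is absolutely continuous on $[0,T]$. It is also positive, and
differentiating its logarithm gives the second equation in \eqref{eq:flow}. Finally,
$\pi^t_\Y(h^t_-)\le1$, and so $\int_0^T\pi^t_\Y(h^t_+)\,\dd t\le\mu(f^T)+T<\infty$.
\end{proof}

\subsection{Convergence and Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Delta<\infty$. Suppose first that $V_0<\infty$. For the iterates, extend $E$ and $F$
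to all times by $E_s=E(\pi_{j+1})$ and $F_s=F(\pi_{j+1})$ for $s\in(t_j,t_{j+1}]$. Adding
\eqref{eq:stepE} to \eqref{eq:stepV} and summing over the steps gives
\begin{equation}\label{eq:master}
V_t+E_t+\int_0^t(E_s+F_s)\,\dd s\le V_0+E_0+t\Delta.
\end{equation}
For a flow, \eqref{eq:master} follows from Lemma~\ref{lem:flow}.

Put $\hat s=s$ for a flow, and $\hat s=t_{j+1}$ on $(t_j,t_{j+1}]$ for the iterates. By
Lemma~\ref{lem:flow}, or by \eqref{eq:stepF} and \eqref{eq:stepE}, almost every $s<t$ satisfies
$F_s\ge F_t$ and $E_s\ge E_t+(t-\hat s)F_t$. Hence
\begin{equation}\label{eq:lower}
E_s+F_s\ge E_t+(t-\hat s+1)F_t.
\end{equation}
Since the steps are at most $1$, we have $\int_0^t(\hat s-s)\,\dd s\le t/2$, and so
$\int_0^t(t-\hat s+1)\,\dd s\ge t(1+t)/2$. Inserting \eqref{eq:lower} in \eqref{eq:master} yields
\[
(1+t)\Big(E_t+\frac t2F_t\Big)\le E_0+t\Delta+V_0.
\]
For a general pair, fix $t$ and apply this bound to $(u\wedge t,v\wedge t)$. The result is
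\eqref{eq:main}, because
\[
\Delta(u\wedge t,v\wedge t)\le\Delta(u,v)+\mu((u-t)_+)+\nu((v-t)_+)
\]
and $\psi_t(z)=\frac12(z\wedge t)_+^2+t(z-t)_+$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
For bounded $u,v$, Theorem~\ref{thm:main} gives
$\limsup_{t\to\infty}(E_t+tF_t/2)\le\Delta(u,v)$. Apply Lemma~\ref{lem:dual}, and then Pinsker's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Here $\Delta(u,v)=0$. From $\min\{s,t\}\le s^{p-1}t^{2-p}$ we get $t^{p-2}\psi_t(z)\le z_+^p/p$,
which proves the first bound in \eqref{eq:rates}. If $p<2$, then also $t^{p-2}\psi_t(z)\to0$ for
each $z$, and dominated convergence gives the little-$o$ statements. If $p=2$, then
$\int_0^\infty(E_s+F_s)\,\dd s<\infty$ by \eqref{eq:master}. Using \eqref{eq:lower} and
$\hat s\le s+1$, we conclude that
\[
\frac t2E_t+\frac{t^2}8F_t\le\int_{t/2}^t(E_s+F_s)\,\dd s\longrightarrow0.
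\]

Now let $0\le c\in L^p(\mu\otimes\nu)$. We use the following known fact
\citep[Theorems~4.2 and~4.7]{nutz}. For a nonnegative integrable cost,
$\dd\popt=e^{\phi\oplus v-c/\eps}\,\dd(\mu\otimes\nu)$ for some $\phi\in L^1(\mu)$ and
$v\in L^1(\nu)$ with $\mu(\phi)+\nu(v)=\mathrm{OT}_\eps(\mu,\nu)/\eps$.

Normalize $\nu(v)=0$, so that $\mu(\phi)\ge0$. The marginal constraints and Jensen's inequality give
\[
\phi(x)=-\log\nu\big(e^{v-c(x,\cdot)/\eps}\big)\le\frac{\nu(c(x,\cdot))}\eps,\qquad
v(y)=-\log\mu\big(e^{\phi-c(\cdot,y)/\eps}\big)\le\frac{\mu(c(\cdot,y))}\eps.
\]
The function $u=\phi+\log Z\le\phi$ is integrable, and $\popt=e^{u\oplus v}\pi^0$. Another use of
Jensen's inequality gives $M_p\le2\|c\|_p^p/\eps^p$. Finally,
$\eps E_0\le\mathrm{OT}_\eps(\mu,\nu)\le\|c\|_1$.
\end{proof}

\subsection{Lower Bounds}

In the first example below, rare points carry excess mass that is expensive to move. The second
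reproduces, at infinitely many scales, the slow convergence of matrices that can be scaled only
asymptotically \citep{soules}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $c(i,j)=L_i\mathbf 1\{j\ne i\}$ with $L_0=0$. For $i\ge1$, let $\mu_i=\theta\nu_i$, where
\[
\text{(a)}\quad\theta=2,\ \ L_i=2^i,\ \ \nu_i=\frac{2^{-pi}}{4i^2};\qquad\qquad
\text{(b)}\quad\theta=1,\ \ L_i=i^2,\ \ \nu_i=2^{-i-1}.
\]
The remaining masses $\mu_0$ and $\nu_0$ are at least $1/2$. The integrability claims follow from
$\|c\|_p^p\le\sum_i\mu_iL_i^p$.

In this proof, subscripts $i,j$ denote points and we suppress the time index. Put $w_j=e^{-g(j)}$,
$r_j=e^{h(j)}$ and $N_i=\sum_j\nu_je^{-c(i,j)}/w_j$. Then
\[
\pi(i,j)=\frac{\mu_i\nu_je^{-c(i,j)}}{N_iw_j},\qquad N_0=e^{-f(0)},\qquad
r_0\le\frac1{\nu_0}\le2,\qquad e^{k(0)}\le\frac1{\mu_0}\le2.
\]
We claim that for $i\ge1$,
\begin{equation}\label{eq:r}
\theta\Big(1-\frac{e^{-L_i}N_0w_i}{\nu_i}\Big)+\frac1{2N_0w_i}\ \le\ r_i\ \le\
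\theta+\frac{2w_0}{w_i}.
\end{equation}
Indeed, $r_i=\sum_x\pi(x,i)/\nu_i$. For the lower bound, keep the terms $x=i$ and $x=0$, and use
$N_i\le\nu_i/w_i+e^{-L_i}N_0$. For the upper bound, the term $x=i$ is at most $\theta$. The other
terms sum to at most $r_0w_0/w_i$, because $c(x,i)=c(x,0)$ for $x\ne i$.

Let a dot denote the time derivative for a flow, and the forward difference quotient for the
iterates. From $z\le e^z-1$ and $e^{\gamma z}-1\le\gamma(e^z-1)$, we get $\dot w_j\le w_j(r_j-1)$
and $\dot N_0\le N_0(e^{k(0)}-1)$ in both cases. Therefore
\[
\dot N_0\le N_0,\qquad\dot w_0\le w_0,\qquad\dot w_i\le(\theta-1)w_i+2w_0,
\]
and all these quantities start at $1$.

(a) Gr\"onwall's inequality gives $N_0\le e^t$ and $w_0+w_i\le2e^{3t}$. For large $t$, take the
least $i$ with $2^i\ge5t$. Then $\nu_i$ is at least a positive constant times $t^{-p}(\log t)^{-2}$,
and $e^{-L_i}N_0w_i/\nu_i\le2e^{-t}/\nu_i\to0$. By \eqref{eq:r}, eventually $r_i\ge3/2$. Thus
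\[
F_t=\sum_j\nu_j(r_j\log r_j-r_j+1)\ge\nu_i/10.
\]

(b) Apply \eqref{eq:master} to the optimal pair from Theorem~\ref{thm:rates} with $p=2$. It shows
that $V_t$ is bounded, so $f(0)$ and $g(0)$ are bounded below uniformly in time. Hence $N_0$ and
$w_0$ are bounded. Since $\dot w_i\le2w_0$, there is a constant $K$ such that $N_0w_i\le Kt$ for all
$i\ge1$ and $t\ge1$. Take $i=\lceil\sqrt{3\log t}\,\rceil$, so that $e^{-L_i}\le t^{-3}$ and
$\nu_i=t^{-o(1)}$. For large $t$, \eqref{eq:r} gives
\[
r_i-1\ge\frac1{2Kt}-\frac K{t^2\nu_i}\ge\frac1{4Kt}.
\]
By Pinsker's inequality, $F_t\ge\frac12\nu_i^2(r_i-1)^2\ge t^{-2-o(1)}$.
\end{proof}

\subsection{Guarantees under Noise}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Here $V_n$ is the value of \eqref{eq:V} at $g_n$, and tildes refer to the exact step
$\tilde g_n=g_n-\gamma_nh_n$. We have
\[
g_{n+1}=\tilde g_n-\gamma_n\xi_n,\qquad f_{n+1}=\tilde f_n-\zeta_n,\qquad
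\zeta_n(x)=\log\ex_{\tilde\pi_n}[e^{-\gamma_n\xi_n}\mid x].
\]
Since $|\zeta_n|\le\gamma_n\|\xi_n\|_\infty$, the iterates remain admissible. Hoeffding's lemma
gives
\begin{equation}\label{eq:hoeff}
\zeta_n\le-\gamma_n\ex_{\tilde\pi_n}[\xi_n\mid x]+\tfrac12\gamma_n^2\|\xi_n\|_\infty^2.
\end{equation}
Set
\[
\delta_n=\gamma_n\beta_n^2+\gamma_n^2\sigma^2,\quad\eta_n=\gamma_n\beta_n+\gamma_n^2\sigma^2,\quad
D_n=\sum_{j<n}\delta_j,\quad B_n=\sum_{j<n}\eta_j.
\]
Then $\ex_n\zeta_n\le\eta_n$ and $\gamma_n\ex_n\xi_n\le\eta_n$.

\emph{One noisy step.} By \eqref{eq:E},
$E(\pi_{n+1})=E(\tilde\pi_n)+\mu(\zeta_n)+\gamma_n\nu(\xi_n)$. Hence \eqref{eq:hoeff} and Pinsker's
inequality give
\[
\ex_nE(\pi_{n+1})\le E(\tilde\pi_n)+\gamma_n\beta_n\sqrt{2F(\tilde\pi_n)}
+\tfrac12\gamma_n^2\sigma^2.
\]
Using $\beta\sqrt{2F}\le\beta^2+F$ and \eqref{eq:stepE}, we obtain
\begin{equation}\label{eq:N1}
\ex_nE(\pi_{n+1})\le E(\pi_n)-\gamma_nG(\pi_n)+\delta_n.
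\end{equation}
Next, $a_{n+1}=\tilde a_n+\zeta_n$ and $b_{n+1}=\tilde b_n+\gamma_n\xi_n$. The inequalities
$\frac12(\alpha+z)_+^2\le\frac12\alpha_+^2+\alpha_+z+\frac12z^2$ and
$\mu(a_+)+\nu(b_+)\le2\sqrt V$ yield
\begin{equation}\label{eq:N2}
\ex_nV_{n+1}\le\tilde V_n+2\eta_n\tilde V_n^{1/2}+\delta_n.
\end{equation}

\emph{Summation.} By \eqref{eq:N1}, $\sum_{j<n}\gamma_j\ex G(\pi_j)\le E_0+D_n$. Let
$A_n=V_0+E_0+t_n\Delta+2D_n$ and $W=\max_{m<n}\ex\tilde V_m$, which is finite by induction. Summing
\eqref{eq:stepV} and \eqref{eq:N2} gives, for every $m<n$,
\[
\ex\tilde V_m+\sum_{j\le m}\gamma_j\ex E(\tilde\pi_j)\le A_n+2B_n\sqrt W
\le A_n+2B_n^2+\tfrac12W.
\]
Maximizing over $m$ shows that $W\le2A_n+4B_n^2$, so the right-hand side is at most $2A_n+4B_n^2$.
Since $\ex E(\pi_{j+1})\le\ex E(\tilde\pi_j)+2\eta_j$, we arrive at
\begin{equation}\label{eq:N3}
\frac1{t_n}\sum_{j<n}\gamma_j\ex E(\pi_{j+1})\le
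2\Delta+\frac{2V_0+2E_0+4D_n+2B_n+4B_n^2}{t_n}.
\end{equation}

(a) The sequence $D_n$ is bounded. For each $m$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{m\le j<n}\gamma_j\beta_j\Big)^2\le t_n\sum_{j\ge m}\gamma_j\beta_j^2,
\]
so $B_n^2=o(t_n)$. By \eqref{eq:N3} for bounded pairs and Lemma~\ref{lem:dual},
$\liminf_n\ex E(\pi_n)=0$. By \eqref{eq:N1}, $E(\pi_n)+\sum_{j\ge n}\delta_j$ is a nonnegative
supermartingale. Thus $E(\pi_n)$ converges almost surely, and its limit is zero by Fatou's lemma.

(b) Take the optimal pair, for which $\Delta=0$. With $\gamma=n^{-2/3}$, we have $t_n=n^{1/3}$ and
$D_n=B_n=\sigma^2n^{-1/3}$. By \eqref{eq:N1}, $\ex E(\pi_n)\le\ex E(\pi_{j+1})+D_n$ for $j<n$. So
\eqref{eq:N3} gives $\ex E(\pi_n)=O(n^{-1/3})$. Summing \eqref{eq:N1} from $n$ to $2n-1$ yields
\[
\frac1n\sum_{j=n}^{2n-1}\ex G(\pi_j)\le\frac{\ex E(\pi_n)}{n\gamma}+\gamma\sigma^2=O(n^{-2/3}).
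\]
The first claim follows from the convexity of $G$. If $h_j\le K$ with $K\ge0$, the elementary
inequality $ze^z-e^z+1\le(1+z_+)(e^z-1-z)$ gives $F(\pi_j)\le(1+K)G(\pi_j)$. The second claim then
follows from the convexity of $F$.
\end{proof}

\section{On Schr\"odinger Bridges}

\begin{proof}[Proof of Corollary~\ref{cor:sb}]
By data processing, every feasible $\mathsf P$ satisfies $\KL{\mathsf P}{\mathsf P^0}\ge E_0$.
Equality holds for the measure with density $(\dd\popt/\dd\pi^0)(X_0,X_T)$ with respect to
$\mathsf P^0$. By strict convexity, this measure is $\mathsf P^{\mathrm{opt}}$. Its density with
respect to $\mathsf P^t$ is $(\dd\popt/\dd\pi^t)(X_0,X_T)$, so
$\KL{\mathsf P^{\mathrm{opt}}}{\mathsf P^t}=E_t$. Now apply Corollary~\ref{cor:conv} and
Theorem~\ref{thm:rates}.
\end{proof}

\end{document}
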